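# Statistical inference in networks with hubs: how deep agents can reason and how biased they must be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who estimate the degree distribution from their friends must also forecast what others estimate. We ask how far this reasoning can be carried in the linear-quadratic game of Bjerre-Nielsen and Busch (2022), when a population consisting only of hubs would have explosive peer effects but the actual population does not. Actions are unbounded, degree ratios are fixed, and the lowest degree $n$ tends to infinity. Under maximum likelihood, level-$T$ behavior approaches the infinite-sample equilibrium for $1\ll T\le(\tau-\varepsilon)\sqrt n$ and explodes for $T\ge(\tau+\varepsilon)\sqrt n$, with an explicit constant $\tau$. For Bayesians whose common prior has a continuous positive density, the constant is $\tau/\sqrt2$. No regular, asymptotically unbiased estimator exceeds $\tau$, and none supports an equilibrium for large $n$. We derive a lower bound on the bias that a regular estimator needs for an equilibrium to exist. Adding $\kappa\sqrt n$ imaginary low-degree friends to each sample restores equilibrium above the threshold for $\kappa$ that this bound dictates.

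## 1 Introduction

People who learn about society from their friends know that everybody else does the same, with different friends. Consider a student who works harder when she expects others to work hard, and suppose that well-connected students respond most to this expectation. She estimates the share of such hubs from her own circle. She realizes that a classmate may have met a few more hubs, and that he in turn allows for someone who has met more still. Far enough along this chain is a student who believes that hubs are common enough for effort to feed on itself without limit. The chain is unlikely, but every further step then raises its weight in the original decision.

Bjerre-Nielsen and Busch (2022) model inference from friends and solve the resulting game. With finite samples, they assume that peer effects would be stable even if everybody had the highest degree. With infinite samples, stability is needed only at the estimated degree distribution. Networks with hubs can easily satisfy the second condition and violate the first. How many rounds of strategic reasoning can a sample of $n$ friends then support? Can a better estimator support more, or support an equilibrium?

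Our first set of results gives a square-root law for the depth of reasoning, with the exact constant for any number of degree types. Among regular, asymptotically unbiased estimators, maximum likelihood supports the greatest depth. Bayesians with a common prior of continuous positive density break down earlier, by a factor of exactly $\sqrt2$. Correcting for the friendship paradox leaves the exponent unchanged, but it can change the constant greatly. With two degrees in a large ratio $\rho$, and naive perceived peer effects held fixed, the constant is of order $1/\sqrt\rho$ for naive agents and $1/\sqrt{\log\rho}$ for sophisticated agents.

Our second set of results determines what an equilibrium requires of agents' statistics. For a regular estimator, a bias of $z$ standard errors can discount peer effects by at most the factor $e^{-z^2/2}$, and the discounted peer effects must be stable at every interior degree distribution. A simple rule attains this discount: add imaginary friends of the lowest degree to the sample. The number required is asymptotically $\kappa^*\sqrt n$, and we compute $\kappa^*$.

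Section 2 sets up the model. Section 3 studies the depth of reasoning and Section 4 the existence of equilibrium. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

There is a continuum of agents with degrees $d_k=n\rho_k$, where $1=\rho_1<\dots<\rho_K$ are fixed and $K\ge2$. Limits are taken along values of $n$ for which all degrees are integers. An agent with degree $d_k$ and taste $\theta$ chooses $x\ge0$ to maximize $\theta x+\alpha\rho_k x\xi-cx^2/2$, where $\xi$ is her expectation of the average action. Her best response is $\theta/c+\beta\rho_k\xi$, with $\beta=\alpha/c$. Tastes are independent of degrees and samples, and we choose units so that $\mathbb E[\theta]/c=1$.

A *state* is the degree distribution $q$ of a random neighbor. It lies in the simplex $\Delta$, which has interior $\Delta^\circ$ and vertices $e_1,\dots,e_K$. In state $q$, an agent of degree $d_k$ observes shares $Y$ among her friends, where $d_kY$ is multinomial$(d_k,q)$. Agents take the population shares in state $q$ to be

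$$
\psi_k(q)=q_k\quad\text{(naive)},\qquad \psi_k(q)=\frac{q_k/\rho_k}{\sum_jq_j/\rho_j}\quad\text{(sophisticated)}.
$$

The second expression undoes the friendship paradox and gives the true shares. Either all agents are naive or all are sophisticated. Unless we distinguish them, results hold in both cases. Put

$$
w_k(q)=\beta\rho_k\psi_k(q),\qquad m(q)=\sum_kw_k(q).
$$

We call $m(q)$ the *feedback*. It ranges from $m(e_1)=\beta$ to $m(e_K)=\beta\rho_K$. With infinite samples, the equilibrium expectation in state $p$ is $1/(1-m(p))$ whenever $m(p)<1$.

An *estimator* assigns a probability distribution over states to each degree and sample. It is common knowledge that all agents use the same one. The two leading cases are as follows.

- **Maximum likelihood.** The agent is certain that the state is $Y$. This is the rule of Bjerre-Nielsen and Busch, with each agent's sample size equal to her degree, as in the example of their Appendix A.1.
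- **Bayes.** Agents share a prior on population shares with a continuous, strictly positive density on the closed simplex, for instance the uniform prior. They condition on their sample and on their own degree.

Let $Q_{n,k}(p)$ be a draw from the belief of a degree-$d_k$ agent whose sample was drawn in state $p$, and let $U_{n,k}(p)=\sqrt n\,(Q_{n,k}(p)-p)$. For $\lambda\in\mathbb R^K$ and $u\in\mathcal T=\{u:\sum_ku_k=0\}$, write

$$
\Sigma_q=\operatorname{diag}(q)-qq^\top,\qquad |\lambda|_q^2=\lambda^\top\Sigma_q\lambda,\qquad \|u\|_q^2=\sum_ku_k^2/q_k .
$$

The last is the Fisher norm, and $|\lambda\cdot u|\le|\lambda|_q\|u\|_q$. The Euclidean norm is $|\cdot|$.

**Definition 1.** An estimator is *regular* if, for each $k$ and $p\in\Delta^\circ$, there is a law with finite mean $b_k(p)$ to which $U_{n,k}(p_n)$ converges for every sequence $p_n\to p$. Its *bias in standard errors* is $z_k(p)=\sqrt{\rho_k}\,\|b_k(p)\|_p$. It is *asymptotically unbiased* if all $z_k$ vanish.

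Both leading estimators are regular and asymptotically unbiased (Appendix A.1).

## 3 How sample size limits strategic reasoning

### 3.1 Equilibrium expectations

Let $f(p)$ be the average action in state $p$, computed with the shares $\psi(p)$. For sophisticated agents this is the actual average action. An agent's expectation $\xi$ is the mean of $f$ under her belief. Averaging best responses gives

$$
f=1+L_nf,\qquad L_nf(p)=\sum_kw_k(p)\,\mathbb E f(Q_{n,k}(p)). \tag{1}
$$

There are finitely many pairs of degree and sample, so equilibria correspond to bounded nonnegative solutions of (1).

Level-0 agents choose zero, and level-$T$ agents best respond to level $T-1$. The average action at level $T$ is

$$
f_{n,T}=\sum_{j<T}L_n^j1 .
$$

Any other level-0 behavior leads to weakly higher actions.

**Proposition 1.** *An equilibrium exists if and only if $\sum_jL_n^j1$ is bounded. It is then unique and equals this sum. Under maximum likelihood, for every $n$, an equilibrium exists if and only if $\beta\rho_K<1$.*

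*Proof.* Iterating (1) gives $f=f_{n,T}+L_n^Tf$. If $f$ is a bounded nonnegative solution, the sum is therefore bounded. Hence $L_n^Tf\le(\sup f)L_n^T1\to0$, and $f$ equals the sum. Conversely, a bounded sum solves (1). Under maximum likelihood, $L_n^j1\le(\beta\rho_K)^j$, with equality at $e_K$. ∎

The existence condition of Bjerre-Nielsen and Busch is thus necessary for their estimator. From now on we assume that there are *hubs*, in the sense that

$$
\beta<1<\beta\rho_K,
$$

and we write $\bar E=\log(\beta\rho_K)>0$.

### 3.2 Properties of higher-order expectations

**Sample size and depth.** Under maximum likelihood, each round of reasoning resamples the previous estimate. A typical chain of estimates needs order $n$ rounds to travel a fixed distance. An atypical chain does so in $T$ rounds with probability roughly $e^{-Cn/T}$, and its weight can grow exponentially in $T$. This suggests that reasoning breaks down at order $\sqrt n$.

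To state the exact result, put

$$
h(q,\ell)=\log\sum_kw_k(q)\,e^{\ell^2/(2\rho_k)} .
$$

If $\log m(q)<E$, let $\ell_E(q)>0$ solve $h(q,\ell)=E$. Otherwise let $\ell_E(q)=0$. This function is continuous in $(E,q)$ and nondecreasing in $E$.

**Definition 2.** Let $p\in\Delta^\circ$ with $m(p)<1$. For $E<\bar E$, let $D_E(p)$ be the infimum of $\int\ell_E(\Gamma)\|\Gamma'\|_\Gamma$ over piecewise $C^1$ paths $\Gamma$ in $\Delta^\circ$ from $p$ to $\{\log m\ge E\}$. The *depth constant* is

$$
\tau(p)=\inf_{0<E<\bar E}\frac{D_E(p)}{E}.
$$

The numerator is the cost of reaching states where weights grow at rate $E$. Since $D_E\ge D_0>0$ for $E>0$, the constant is positive and finite.

**Theorem 2.** *Suppose that there are hubs. Let $p_n\to p\in\Delta^\circ$ with $m(p)<1$, and let $T_n\to\infty$ with $T_n/\sqrt n\to t\in[0,\infty]$. Put $v=1$ for maximum likelihood and $v=2$ for Bayes.*

1. *For these two estimators, if $t<\tau(p)/\sqrt v$, then $f_{n,T_n}(p_n)\to1/(1-m(p))$.*
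2. *For these two estimators, if $t>\tau(p)/\sqrt v$, then $f_{n,T_n}(p_n)\ge e^{\eta\sqrt n}$ for some $\eta>0$ and all large $n$.*
3. *For every regular, asymptotically unbiased estimator, the conclusion of part 2 holds whenever $t>\tau(p)$.*

*Proof.* See Appendix A.2. ∎

The infinite-sample equilibrium thus describes agents who think for many rounds, but not too many. Part 3 is an efficiency bound for depth, and maximum likelihood attains it. Bayesians fall short because each round contains two errors of equal variance: the other agent's sampling error, and her posterior uncertainty given that sample. The shape of the prior does not affect the constant.

**Sophistication and depth.** With two degrees, write $y=q_2$. Then

$$
D_E(p)=\int_{p_2}^1\frac{\ell_E(y)\,dy}{\sqrt{y(1-y)}}. \tag{2}
$$

We now make hubs rarer and better connected, while holding fixed the feedback that naive agents perceive.

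**Proposition 3.** *Let $K=2$ and fix $\beta<m_0<1$. Let $\rho=\rho_2\to\infty$, and choose $p$ so that the naive feedback at $p$ is $m_0$. Then the depth constants satisfy*

$$
\tau^{\rm naive}(p)=\Theta(\rho^{-1/2}),\qquad \tau^{\rm soph}(p)\sim\pi\sqrt{2/\log\rho}.
$$

*Proof.* See Appendix A.3. ∎

A few additional hubs in a sample convince a naive agent that peer effects are explosive. A sophisticated agent discounts hubs by their degree, so her chain of estimates has to cross a large part of the simplex.

### 3.3 A simple example

Let hubs have twice as many friends as other agents and make up one fifth of the population, so that $p_2=1/3$. Let $\beta=2/3$. The feedback is $8/9$ for naive agents and $4/5$ for sophisticated agents, and the infinite-sample expectations are $9$ and $5$. Yet $\beta\rho_2=4/3$, so maximum likelihood gives no equilibrium at any finite sample size.

Here $X=e^{\ell_E^2/4}$ solves the quadratic $w_1X^2+w_2X=e^E$ wherever $\ell_E>0$. Approximate quadrature of (2), given only for illustration, yields $\tau\approx3.2$ for naive agents and $\tau\approx4.55$ for sophisticated agents.

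## 4 Forming perceptions that support an equilibrium

An equilibrium requires reasoning to remain stable at every depth. The next result shows what this demands of an estimator.

**Theorem 4.** *If a regular estimator supports an equilibrium for infinitely many $n$, then*

$$
\sum_kw_k(p)\,e^{-z_k(p)^2/2}\le1\qquad\text{for every }p\in\Delta^\circ. \tag{3}
$$

*In particular, $\max_kz_k(p)\ge\sqrt{2\log m(p)}$ wherever $m(p)>1$. If there are hubs, a regular, asymptotically unbiased estimator has no equilibrium for all large $n$.*

*Proof.* See Appendix A.4. ∎

The last statement covers sophisticated Bayesians, who play an ordinary Bayesian game with a common prior. It applies however little prior mass lies on explosive states.

To see that (3) is sharp, let each agent add $a_n\ge0$ *imaginary friends* of degree $d_1$ to her sample. She is then certain that the state is

$$
\frac{d_kY+a_ne_1}{d_k+a_n},\qquad\text{where }a_n/\sqrt n\to\kappa\in[0,\infty).
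$$

This estimator is regular, with $b_k(p)=\kappa(e_1-p)/\rho_k$ and $z_k(p)^2=\kappa^2(1-p_1)/(\rho_kp_1)$. For $\kappa>0$, the left side of (3) is

$$
m_\kappa(p)=\sum_kw_k(p)\exp\Big(-\frac{\kappa^2(1-p_1)}{2\rho_kp_1}\Big),
$$

which extends continuously by $0$ to $\{p_1=0\}$. As $\kappa$ goes from $0$ to $\infty$, $\max_\Delta m_\kappa$ falls continuously from $\beta\rho_K$ to $\beta$, and it falls strictly while it exceeds $\beta$. So there is a unique $\kappa^*\in(0,\infty)$ with $\max_\Delta m_{\kappa^*}=1$.

**Theorem 5.** *Suppose that there are hubs and that agents add imaginary friends.*

1. *If $\kappa<\kappa^*$, there is no equilibrium for all large $n$.*
2. *If $\kappa>\kappa^*$, there is a unique equilibrium $f_n$ for all large $n$.*
3. *There is a finite $\kappa_1$, equal to $\kappa^*$ when $K=2$, such that for $\kappa>\kappa_1$ we have $f_n(p_n)\to1/(1-m(p))$ whenever $p_n\to p\in\Delta^\circ$ and $m(p)<1$.*

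*Proof.* See Appendix A.5. ∎

Within this family, the necessary condition (3) is therefore also sufficient, except possibly at the threshold. Any bounded number of imaginary friends is too few, but the required change in each estimate is only of the order of sampling error. In the example of Section 3.3, $\kappa^*\approx0.43$ for naive agents and $\kappa^*\approx0.30$ for sophisticated agents.

## 5 Related Literature

Jackson (2019) introduces the friendship paradox into a game of complements, and Charness et al. (2026) confirm its behavioral effects in the laboratory. Bjerre-Nielsen and Busch (2022) add finite samples and sophistication. Their model, and their use of Bernstein polynomials to represent expectations, are our starting point. Chaudhuri et al. (2026) expand equilibrium actions in iterated beliefs under general priors over networks. Both of these last papers obtain existence by bounding peer effects in the most connected feasible network. Our results concern the case in which that bound fails. Lambert, Martini and Ostrovsky (2018) prove generic existence in quadratic games with real-valued actions. Here actions are nonnegative, so a solution of the first-order conditions need not be an equilibrium.

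That remote beliefs can overturn predictions is familiar from Rubinstein (1989). Weinstein and Yildiz (2007) show that their influence fades under a global stability condition, and Golub and Morris (2020) analyze higher-order expectations through Markov chains. With finitely many states and signals, Cripps et al. (2008) establish common learning, and Frick, Iijima and Ishii (2023) show that higher-order uncertainty vanishes faster than first-order uncertainty. Our states form a continuum, so beliefs can drift in small steps. Liang (2020) and Salant and Cherry (2020) model players as statisticians, with public data on payoffs and sampled actions respectively. To our knowledge, this literature contains neither a sharp depth threshold in terms of sample size nor bounds like Theorems 2(3) and 4, which hold across estimators.

Several of our tools are borrowed. Iterated Bernstein operators describe the Wright–Fisher chain (see Konstantopoulos, Yuan and Zazanis, 2016), whose large deviations Papangelou (2000) studies on the sphere. The quantity $D_E$ is a distance in the style of Agmon (1982). The use of exponential test functions follows Feng and Kurtz (2006), and the comparison argument is of the kind in Barles and Souganidis (1991). The bounds across estimators rest on Hájek's convolution theorem. Pseudo-counts of order $\sqrt n$ also appear, for a different reason, in the minimax estimator of Hodges and Lehmann (1950).

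## 6 Conclusion

In a network with hubs, regular and asymptotically unbiased inference from $n$ friends supports at most order $\sqrt n$ rounds of strategic reasoning. Maximum likelihood achieves the best constant. A regular estimator supports an equilibrium only if it is biased, and order $\sqrt n$ imaginary friends supply enough bias.

These results are asymptotic and rely on unbounded actions. They do not cover irregular estimators, such as one that rules out explosive states in advance and is therefore inconsistent at those states. We also leave open behavior exactly at the thresholds, the best $\kappa_1$ for $K\ge3$, and the depth constant of sophisticated agents in a mixed population.

## A Appendix

### A.1 One round of reasoning

Hájek's convolution theorem states that, in a model differentiable in quadratic mean with nonsingular information, the limit law of a regular estimator is the efficient normal law convolved with another probability law (van der Vaart, 1998, Theorem 8.8). It covers draws from beliefs, since an independent randomizer can be appended to the data without changing the scores.

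The limit $U_k$ of $U_{n,k}$ at $p\in\Delta^\circ$ is therefore $N(0,\Sigma_p/\rho_k)$ plus an independent variable with mean $b_k(p)$. It has full support in $\mathcal T$, and Jensen's inequality gives

$$
\mathbb Ee^{\lambda\cdot U_k}\ge\exp\Big(\frac{|\lambda|_p^2}{2\rho_k}+\lambda\cdot b_k(p)\Big). \tag{4}
$$

Define $R_n\phi=\log(L_ne^{\sqrt n\phi})-\sqrt n\phi$, and

$$
H^\kappa(q,\lambda)=\log\sum_kw_k(q)\exp\Big(\frac{|\lambda|_q^2/2+\kappa\lambda\cdot(e_1-q)}{\rho_k}\Big).
$$

Write $H=H^0$, so that $H(q,\lambda)=h(q,|\lambda|_q)$. This function is smooth, and convex in $\lambda$.

**Lemma 6.** *Let $q_n\to q\in\Delta$ and $\phi_n\to\phi$ in $C^1(\Delta)$.*

*(a) For a regular, asymptotically unbiased estimator and $q\in\Delta^\circ$, we have $\liminf R_n\phi_n(q_n)\ge H(q,\nabla\phi(q))$.*

*(b) For maximum likelihood and Bayes, $R_n\phi_n(q_n)\to H(q,\sqrt v\,\nabla\phi(q))$.*

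*(c) With imaginary friends, $R_n\phi_n(q_n)\to H^\kappa(q,\nabla\phi(q))$.*

By compactness, (b) and (c) hold uniformly on $\Delta$, and (a) holds uniformly on compact subsets of $\Delta^\circ$.

*Proof.* If $U_{n,k}(q_n)\Rightarrow U_k$, then $\sqrt n[\phi_n(Q_{n,k}(q_n))-\phi_n(q_n)]\Rightarrow\nabla\phi(q)\cdot U_k$. Fatou's lemma and (4) give (a).

For (b) and (c), it suffices to identify a normal limit and to bound every exponential moment of $|U_{n,k}|$ uniformly. For maximum likelihood and imaginary friends, the multinomial central limit theorem and Hoeffding's inequality do this. The limits are $N(0,\Sigma_q/\rho_k)$ and $N(\kappa(e_1-q)/\rho_k,\Sigma_q/\rho_k)$.

For Bayes, $\psi$ is a diffeomorphism of $\Delta$, and $\psi_k(q)$ is $q_k$ times a positive continuous function. The posterior after sample $y$ is thus the Dirichlet law with parameters $d_ky+e_k+(1,\dots,1)$, reweighted by a fixed positive continuous function on $\Delta$. Let $y_n\to q$, and let $Z_n$ have this Dirichlet law. Its representation by normalized gamma variables gives $\sqrt n(Z_n-y_n)\Rightarrow N(0,\Sigma_q/\rho_k)$, also for $q$ on the boundary. Each coordinate of $Z_n$ is an order statistic of $d_k+K$ uniform variables, so Hoeffding's inequality gives uniform sub-Gaussian tails at this scale. The reweighting preserves both properties.

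The conditional limit is the same for all $y_n\to q$, so it is independent of the limiting sampling error. Adding the two gives $N(0,2\Sigma_q/\rho_k)$. ∎

### A.2 Proof of Theorem 2

We take $v=1$. For Bayes, replace $H(q,\lambda)$ by $H(q,\sqrt2\lambda)$ and $h(q,\ell)$ by $h(q,\sqrt2\ell)$ throughout. This divides $\ell_E$, $D_E$ and $\tau$ by $\sqrt2$ and changes nothing else. Steps 1 and 2 use only the lower bound in Lemma 6, so they prove parts 2 and 3 together.

**Step 1: a lower bound along any path.** Let $t<\infty$, let $\lambda:[0,t]\to\mathbb R^K$ be bounded and piecewise continuous, and let

$$
\gamma'=\nabla_\lambda H(\gamma,\lambda),\qquad\gamma(0)=p.
$$

The right side is a bounded scalar times $\Sigma_\gamma\lambda$, so $\gamma$ stays in $\Delta^\circ$. We claim that, with $N=\lfloor t\sqrt n\rfloor$,

$$
\liminf\frac{\log L_n^N1(p_n)}{\sqrt n}\ge I:=\int_0^t[H(\gamma,\lambda)-\lambda\cdot\gamma']\,ds. \tag{5}
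$$

By Gronwall's inequality, $\gamma$ and $I$ are continuous under bounded $L^1$ convergence of $\lambda$. We may therefore assume $\lambda\in C^1$.

Let $C$ bound $|\lambda'|$ and the Lipschitz constants in $q$ of $H(q,\lambda(s))$ and $\nabla_\lambda H(q,\lambda(s))$. Fix $\varepsilon>0$. With $\zeta=q-\gamma(s)$ and $M(s)=M_0e^{(2C+1)(t-s)}$, define

$$
\phi_s(q)=\int_s^t[H(\gamma,\lambda)-\lambda\cdot\gamma']-\varepsilon-2\varepsilon(t-s)+\lambda(s)\cdot\zeta-M(s)|\zeta|^2 .
$$

Differentiation gives

$$
\partial_s\phi_s=-H(\gamma,\lambda)+2\varepsilon+\lambda'\cdot\zeta+(2C+1)M|\zeta|^2+2M\zeta\cdot\gamma'.
$$

Convexity of $H$ gives

$$
H(q,\nabla\phi_s)\ge H(q,\lambda)-2M\zeta\cdot\nabla_\lambda H(q,\lambda)\ge H(\gamma,\lambda)-C|\zeta|-2M\zeta\cdot\gamma'-2CM|\zeta|^2 .
$$

Hence, for $M_0\ge C^2/\varepsilon$,

$$
\partial_s\phi_s+H(q,\nabla\phi_s)\ge2\varepsilon-2C|\zeta|+M_0|\zeta|^2\ge\varepsilon. \tag{6}
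$$

Choose $r>0$ so that the tube $|\zeta|\le r$ lies in a compact subset of $\Delta^\circ$. Increase $M_0$ until $\phi_s\le t\log\beta$ outside the tube and $\phi_t\le-\varepsilon/2$ everywhere. Put $s_j=j/\sqrt n$. For large $n$, we show by backward induction on $j$ that

$$
L_n^{N-j}1\ge e^{\sqrt n\phi_{s_j}}\quad\text{on }\Delta.
$$

This holds at $j=N$. Outside the tube it always holds, because $m\ge\beta$ implies $L_n^{N-j}1\ge\beta^{t\sqrt n}$. Inside the tube, the induction hypothesis and Lemma 6 give

$$
\log L_n^{N-j}1\ge\sqrt n\phi_{s_{j+1}}+R_n\phi_{s_{j+1}}\ge\sqrt n\phi_{s_j}+\partial_s\phi_{s_j}+H(q,\nabla\phi_{s_j})-o(1),
$$

uniformly in $j$ and $q$. By (6), the induction continues. Finally, $\phi_0(p_n)\to I-\varepsilon(1+2t)$, which proves (5).

**Step 2: explosion.** Since $f_{n,T}\ge L_n^N1$ for $T>N$, it suffices to find a path with $I>0$ for each finite $t>\tau(p)$.

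Choose $E'\in(0,\bar E)$ and a polygonal path $\Gamma$ in $\Delta^\circ$ from $p$ to $\{\log m\ge E'\}$ whose $\ell_{E'}$-length is less than $E't$. Parametrize it by Fisher arc length $x$. For $E\in[0,E']$, let $x(E)$ be the first point at which $\log m(\Gamma(x))\ge E$, and put

$$
A(E)=\int_0^{x(E)}\ell_E(\Gamma(x))\,dx .
$$

The function $A$ is nondecreasing and left-continuous. So $Et-A(E)$ attains its maximum on $[0,E']$ at some $E^*$. The maximum is positive, and hence $E^*>0$.

Fix $\bar x<x(E^*)$. For $E$ slightly below $E^*$ we have $x(E)>\bar x$, and maximality gives

$$
(E^*-E)t\ge A(E^*)-A(E)\ge\int_0^{\bar x}(\ell_{E^*}-\ell_E)\,dx .
$$

On this interval $\partial_E\ell_E=1/h_\ell(\Gamma,\ell_E)$, where $h_\ell=\partial h/\partial\ell$. Dividing by $E^*-E$ and letting $E\uparrow E^*$ yields

$$
t\ge\int_0^{\bar x}\frac{dx}{h_\ell(\Gamma,\ell_{E^*})}.
$$

We can therefore travel along $\Gamma$ at speed $h_\ell(\Gamma,\ell_{E^*})$ and reach $\Gamma(\bar x)$ by time $t$. During the trip, take $\lambda_k=\ell_{E^*}\Gamma_k'/\Gamma_k$. Then $|\lambda|_\Gamma=\ell_{E^*}$ and $\Sigma_\Gamma\lambda=\ell_{E^*}\Gamma'$. It follows that $H=E^*$, that $\nabla_\lambda H=h_\ell\Gamma'$ is the velocity, and that $\lambda\cdot\gamma'\,ds=\ell_{E^*}dx$. After the trip, take $\lambda=0$, so that the path rests and $H=\log m(\Gamma(\bar x))<E^*$. Thus

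$$
I\ge t\log m(\Gamma(\bar x))-A(E^*).
$$

As $\bar x\uparrow x(E^*)$, the right side tends to $E^*t-A(E^*)>0$. This proves parts 2 and 3.

**Step 3: smoothing the distance.** Let $\ell\ge0$ be continuous on $\Delta$, and let $u(q)$ be the infimum of $\int\ell(\Gamma)\|\Gamma'\|_\Gamma$ over interior paths from $p$ to $q$. We claim that $u$ extends continuously to $\Delta$, and that for each $\varepsilon>0$ there is a polynomial $\phi$ with

$$
|\phi-u|\le\varepsilon,\qquad|\nabla\phi|_q\le\ell(q)+\varepsilon\qquad\text{on }\Delta. \tag{7}
$$

The map $q_k=x_k^2/4$ is an isometry from the open positive orthant of the sphere of radius $2$ to $\Delta^\circ$ with the Fisher metric. The lift of $u$ is Lipschitz. It extends by continuity and reflection to the whole sphere, where its gradient has norm at most $\ell(q(x))$ almost everywhere.

Smooth the lift by averaging over rotations close to the identity, and approximate the result in $C^1$ by a polynomial. This loses at most $\varepsilon$ in the values and in the gradient bound. Averaging over coordinate sign changes preserves both bounds. It produces a polynomial that is even in each $x_k$, and hence a polynomial $\phi$ in $q$. Its squared spherical gradient is

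$$
\sum_kq_k(\partial_k\phi)^2-\Big(\sum_kq_k\partial_k\phi\Big)^2=|\nabla\phi|_q^2 .
$$

This proves (7).

**Step 4: convergence.** Let $t<\tau=\tau(p)$ and fix $E_0\in(\log m(p),0)$. The function $D_E=D_E(p)$ is nondecreasing, $D_{E_0}>0$, and $D_E\ge\tau E$. Therefore

$$
D_E-t\max(E,0)\ge\eta:=(1-t/\tau)D_{E_0}>0\qquad(E_0\le E<\bar E). \tag{8}
$$

Let $(P_i)$ be the Markov chain with kernel $L_n/m$ started at $p_n$. Put

$$
W_j=\prod_{i<j}m(P_i),\qquad B_j=\max_{i<j}\log m(P_i).
$$

Then $L_n^j1(p_n)=\mathbb EW_j$. Choose a grid $E_0<E_1<\dots<E_J=\bar E$ of mesh at most $\varepsilon$, and fix $a<J$.

Apply (7) to $\ell_{E_a}$, with a sufficiently small tolerance. The set $\{\log m\ge E_a\}$ is the intersection of $\Delta$ with a half-space and meets $\Delta^\circ$, so it is the closure of its part in $\Delta^\circ$. We obtain $\phi$ with $\phi(p)\le\varepsilon$ and

$$
\phi\ge D_{E_a}-\varepsilon\ \text{ on }\{\log m\ge E_a\},\qquad H(q,\nabla\phi)\le E_a+\varepsilon\ \text{ on }\{\log m\le E_a\}.
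$$

Let $S$ be the first time at which $\log m(P_i)\ge E_a$. By Lemma 6(b), for large $n$ the process

$$
W_i\exp\big(\sqrt n\phi(P_i)-(E_a+2\varepsilon)i\big),
$$

stopped at $S$, is a nonnegative supermartingale. On the event $\{E_a\le B_j\le E_{a+1}\}$, we have $S<j$ and $W_j\le W_Se^{(j-S)(E_a+2\varepsilon)}$. Optional stopping gives

$$
\mathbb E[W_j;\,E_a\le B_j\le E_{a+1}]\le\exp\big(j(E_a+2\varepsilon)-\sqrt n(D_{E_a}-3\varepsilon)\big).
$$

Choose $\varepsilon$ small in terms of $\eta$, $t$ and $\bar E$. By (8), the right side is then at most $e^{-\eta\sqrt n/2}$ for all $j\le T_n$ and large $n$. Summing over $a<J$ and $j<T_n$ gives $o(1)$.

The remaining terms satisfy $\mathbb E[W_j;B_j<E_0]\le e^{jE_0}$. For each fixed $j$ they tend to $m(p)^j$, because $P_i\to p$ in probability for each fixed $i$. Dominated convergence gives $f_{n,T_n}(p_n)\to\sum_jm(p)^j$, which proves part 1. ∎

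### A.3 Proof of Proposition 3

We use (2) and the bound $\ell_E^2\ge2[E-\log m]_+$, which follows from $\rho_k\ge1$. Note that $p_2=\Theta(1/\rho)$. The sophisticated feedback is at most the naive one, so both constants are defined.

*Naive agents.* Here $m(y)=\beta(1+(\rho-1)y)$. For $E=\log2$, the function $\ell_E$ vanishes outside an interval $[0,O(1/\rho)]$. On that interval it is bounded, since $\beta(1-y)e^{\ell_E^2/2}\le2$. Hence $\tau=O(\rho^{-1/2})$.

For the lower bound, substitute $u=m(y)$ and use $y\le u/(\beta(\rho-1))$. For $0<E<\bar E$,

$$
D_E\ge\frac1{\sqrt{\beta\rho}}\int_{m_0}^{e^E}\sqrt{\frac{2(E-\log u)}u}\,du\ge\frac{e^{E/2}}{\sqrt{\beta\rho}}\int_{m_0}^1\sqrt{\frac{2\log(1/u)}u}\,du .
$$

Since $e^{E/2}/E\ge e/2$, we get $\tau=\Omega(\rho^{-1/2})$.

*Sophisticated agents.* Here $\rho w_1+w_2=\beta\rho$. For $E<\bar E$, the equation for $\ell_E$ therefore forces $e^{\ell_E^2/2}\le\rho$. Thus $D_E\le\pi\sqrt{2\log\rho}$, and $\tau\le\pi\sqrt{2\log\rho}/\log(\beta\rho)$.

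For the lower bound, $m(y)\le\beta/(1-y)$ gives

$$
D_E\ge\int_{p_2}^1\sqrt{\frac{2[E+\log((1-y)/\beta)]_+}{y(1-y)}}\,dy .
$$

The right side is $(1+o(1))\pi\sqrt{2E}$ as $E\to\infty$ and $p_2\to0$. Given $\varepsilon>0$, there is thus a fixed $E_1$ such that $D_E/E\ge(1-\varepsilon)\pi\sqrt{2/\log\rho}$ for $E_1\le E<\bar E$ and large $\rho$. For $0<E\le E_1$ we have $D_E/E\ge D_0/E_1$, which is bounded away from zero because $\beta<1$. ∎

### A.4 Proof of Theorem 4

Suppose that (3) fails at $p\in\Delta^\circ$. Let $\Lambda=\sum_kw_k(p)\operatorname{Law}(U_k)$, a finite measure with full support in $\mathcal T$. By (4), every $\lambda$ satisfies

$$
\int e^{\lambda\cdot u}d\Lambda\ge\sum_kw_k(p)\exp\Big(\frac{|\lambda|_p^2}{2\rho_k}-\frac{|\lambda|_pz_k}{\sqrt{\rho_k}}\Big)\ge\sum_kw_k(p)e^{-z_k^2/2}>1 .
$$

We truncate as in the usual proof of Cramér's theorem. For $\lambda\in\mathcal T$, let $F_r(\lambda)=\int_{|u|<r}e^{\lambda\cdot u}d\Lambda$. Each $F_r$ is continuous and coercive. The compact sets $\{F_r\le1\}$ decrease in $r$ and have empty intersection, so one of them is empty. Fix such an $r$ and a minimizer $\lambda$ of $F_r$. Then

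$$
F_r(\lambda)>1,\qquad\int_{|u|<r}u\,e^{\lambda\cdot u}d\Lambda=0. \tag{9}
$$

Define

$$
G_n(q)=e^{\sqrt n\lambda\cdot q}\big(n^{1/4}-\sqrt n|q-p|\big)_+ .
$$

We claim that $L_nG_n\ge G_n$ for all large $n$. Otherwise, along a subsequence, there are $q_n$ with $L_nG_n(q_n)<G_n(q_n)$. Put $y_n=\sqrt n(q_n-p)$. Then $|y_n|<n^{1/4}$, so $q_n\to p$. With $s_n=1/(n^{1/4}-|y_n|)$ and $U=U_{n,k}(q_n)$,

$$
\frac{L_nG_n(q_n)}{G_n(q_n)}=\sum_kw_k(q_n)\,\mathbb E\Big[e^{\lambda\cdot U}\big(1-s_n(|y_n+U|-|y_n|)\big)_+\Big].
$$

Pass to a subsequence with $s_n\to s\in[0,\infty]$. If $s>0$, then $|y_n|\to\infty$, and we may assume $y_n/|y_n|\to\omega\in\mathcal T$. In that case $|y_n+u|-|y_n|\to\omega\cdot u$ locally uniformly. Fatou's lemma bounds the lower limit of the ratio as follows.

- If $s=0$, it is at least $F_r(\lambda)$.
- If $0<s<\infty$, it is at least $\int_{|u|<r}e^{\lambda\cdot u}(1-s\,\omega\cdot u)\,d\Lambda$, which equals $F_r(\lambda)$ by (9).
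- If $s=\infty$, it is infinite, because $\Lambda(\omega\cdot u<0)>0$.

In each case the lower limit exceeds $1$, a contradiction.

The claim gives $L_n^j1(p)\ge G_n(p)/\max G_n>0$ for all $j$. By Proposition 1, there is no equilibrium for any large $n$. This proves (3). The other assertions follow because the left side of (3) is at least $m(p)e^{-\max_kz_k^2/2}$, and $m>1$ near $e_K$ when there are hubs. ∎

### A.5 Proof of Theorem 5

If $\kappa<\kappa^*$, then (3) fails at some interior point by continuity. Part 1 follows from Theorem 4.

For the other parts, suppose that $\phi\in C^1(\Delta)$ satisfies $H^\kappa(q,\nabla\phi(q))<0$ on $\Delta$. By Lemma 6(c), there is $\eta>0$ such that $L_ne^{\sqrt n\phi}\le e^{-\eta}e^{\sqrt n\phi}$ for large $n$. Hence

$$
L_n^j1\le e^{-\eta j}e^{\sqrt n(\phi-\min\phi)},
$$

and Proposition 1 gives a unique equilibrium. If moreover $\phi=\min\phi$ near $p$, then $L_n^j1(p_n)\le e^{-\eta j}$ for large $n$. Dominated convergence then gives $f_n(p_n)\to1/(1-m(p))$. It remains to construct $\phi$.

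*Part 2.* Let $\phi$ be a function of $q_1$ with derivative $-\kappa\chi(q_1)/(q_1+\varepsilon)$, where $\chi$ is continuous with values in $[0,1]$. Then

$$
\tfrac12|\nabla\phi|_q^2+\kappa\nabla\phi\cdot(e_1-q)=\kappa^2(1-q_1)\Big[\frac{q_1\chi^2}{2(q_1+\varepsilon)^2}-\frac{\chi}{q_1+\varepsilon}\Big]\le-\frac{\kappa^2(1-q_1)\chi}{2(q_1+\varepsilon)}. \tag{10}
$$

Take $\chi\equiv1$. The resulting upper bound on $e^{H^\kappa}$ decreases to $m_\kappa$ as $\varepsilon\downarrow0$, uniformly by Dini's theorem. If $\kappa>\kappa^*$, then $\max m_\kappa<1$, so $H^\kappa<0$ for small $\varepsilon$.

*Part 3 for $K=2$.* Now $m$ is decreasing in $q_1$. Choose $\bar q<p_1$ at which $m<1$. Take $\chi=1$ on $[0,\bar q]$, and $\chi=0$ from some point of $(\bar q,p_1)$ onward. On $[0,\bar q]$ the argument for part 2 applies. Elsewhere, (10) gives $H^\kappa\le\log m<0$. The function $\phi$ is minimal near $p$, as required.

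*Part 3 for general $K$.* Put $r_k=\rho_k-1$ for naive agents and $r_k=1-1/\rho_k$ for sophisticated agents. Then $m$ is a strictly increasing function of $y=r\cdot q$. Let $y^*>0$ be the value at which $m=1$, and put

$$
\kappa_1=\frac{r_K}2+\frac{\rho_K\bar E}{y^*}.
$$

For $\kappa>\kappa_1$, choose $\bar y\in(r\cdot p,y^*)$ with $(\kappa-r_K/2)\bar y>\rho_K\bar E$. Let $\phi$ be a function of $y$ with continuous derivative $\chi(y)\in[0,1]$, equal to $1$ for $y\ge\bar y$ and to $0$ up to some point beyond $r\cdot p$. Since $r_1=0$ and $|r|_q^2\le r_Ky$,

$$
\tfrac12|\nabla\phi|_q^2+\kappa\nabla\phi\cdot(e_1-q)\le-\chi\,y\,(\kappa-r_K/2).
$$

Thus $H^\kappa\le\log m<0$ for $y\le\bar y$, and $H^\kappa\le\bar E-(\kappa-r_K/2)\bar y/\rho_K<0$ for $y\ge\bar y$. Again $\phi$ is minimal near $p$. ∎
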